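# Sharp limits to the Gaussian approximation of the adapted Hill estimator under random censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We examine the Brownian bridge approximation of the adapted Hill estimator due to Brahimi, Meraghni and Necir (2015a), for Pareto-type tails and $k$ upper order statistics out of $n$, with negligible bias. For the bridges used there and $k/\log^2n\to\infty$, the remainder tends to zero if and only if $k/\sqrt n\to\infty$. The cause is a weighted approximation at an interior point, which those bridges do not satisfy. For each exponent in $(0,1/4)$, we find, with the exact constant, how close a bridge satisfying it can be to the uniform quantile process. Other bridges remove the restriction on $k/\sqrt n$. When the tails are Pareto up to a relative error $o(k^{-3/4})$, we also determine the exact trade-off, over all bridges, between the remainder and the error on the empirical process, in mean square over the ranks from $k$ to $2k$.

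## 1. Introduction

Let $X$ and $Y$ be independent non-negative random variables (rv's) with continuous distribution functions $F$ and $G$. We observe $n$ independent copies $(Z_i,\delta_i)$ of $Z:=\min(X,Y)$ and $\delta:=\mathbf 1(X\le Y)$. Throughout, we assume that, as $z\to\infty$,
$$\overline F(z)=c_1z^{-1/\gamma_1}\{1+O(a(z))\},\qquad \overline G(z)=c_2z^{-1/\gamma_2}\{1+O(a(z))\}.\tag{1.1}$$
Here $c_i,\gamma_i>0$, a bar denotes an upper tail, and $a$ is zero or a regularly varying function decreasing to zero. The usual second-order conditions, with parameters $\tau_1,\tau_2<0$, imply (1.1) with $a$ equivalent to the sum of the absolute rate functions.

Let $H$ be the distribution function of $Z$, and put $\gamma:=\gamma_1\gamma_2/(\gamma_1+\gamma_2)$, $p:=\gamma/\gamma_1$ and $q:=1-p$. The integers $k=k_n$ satisfy $k\to\infty$ and $k/n\to0$. We write $h:=H^{\leftarrow}(1-k/n)$ and $a_n:=a(h)$. The adapted Hill estimator of $\gamma_1$ (Beirlant et al., 2007; Einmahl et al., 2008) is
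$$\widehat\gamma_1(j):=\frac{\sum_{i=1}^j\log(Z_{n-i+1:n}/Z_{n-j:n})}{\sum_{i=1}^j\delta_{[n-i+1:n]}},$$
where $\delta_{[i:n]}$ is the indicator attached to the order statistic $Z_{i:n}$.

Einmahl et al. (2008) proved its asymptotic normality, and Brahimi et al. (2015a) represented it by Brownian bridges as follows. Let $H^{(i)}(z):=\mathbb P(Z\le z,\delta=i)$ and $\theta:=\mathbb P(\delta=1)\in(0,1)$. The rv's
$$U_i:=\delta_iH^{(1)}(Z_i)+(1-\delta_i)(\theta+H^{(0)}(Z_i))$$
are independent and uniform (Einmahl and Koning, 1992). Let $\alpha_n$ be their empirical process and $u_n(s):=\sqrt n(s-U_{\lceil ns\rceil:n})$ their quantile process, with $U_{0:n}:=0$. Large uncensored observations are mapped just below $\theta$, and large censored ones just below $1$. For a function $f$ on $[0,1]$, we therefore set
$$f^{[1]}(t):=\sqrt n\{f(\theta)-f(\theta-pt/n)\},\qquad f^{[0]}(t):=\sqrt n\{f(1)-f(1-qt/n)\},$$
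and $f^*:=f^{[1]}+f^{[0]}$. Given Brownian bridges $B_n$, the remainder in the representation is
$$R_n(j):=\sqrt j\,(\widehat\gamma_1(j)-\gamma_1)-\frac{\gamma_1}{\sqrt j}\Big\{\int_0^jB_n^*(t)\frac{dt}t-\frac1pB_n^{[1]}(j)\Big\}.$$
Under the second-order conditions and $\sqrt k\,a_n\to0$, Theorem 2.1 of Brahimi et al. (2015a) asserts that $R_n(k)=o_{\mathbb P}(1)$ for suitable bridges. Its proof uses two properties, for $\xi<1/4$:

- $[\mathcal A_\xi]$: $\displaystyle\sup_{1/n\le s\le1-1/n}\frac{n^\xi|\alpha_n(s)-B_n(s)|}{(s(1-s))^{1/2-\xi}}=O_{\mathbb P}(1)$.
- $[\mathcal I_\xi]$: $\displaystyle\sup_{1/n\le s\le\theta}\frac{n^\xi|(\alpha_n-B_n)(\theta)-(\alpha_n-B_n)(\theta-s)|}{s^{1/2-\xi}}=O_{\mathbb P}(1)$.

The first is Corollary 2.1 of Csörgő et al. (1986). By their Theorem 1.1, their bridges also satisfy
$$\|u_n-B_n\|=O_{\mathbb P}(n^{-1/2}\log n),\tag{1.2}$$
where $\|\cdot\|$ is the supremum norm. Brahimi et al. (2015a) state the second property for the same bridges, by analogy, and it reappears in Brahimi et al. (2015b) and Soltane et al. (2015). More recently, Necir (2026) gave weighted approximations for increments with a fixed endpoint.

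A single bridge is thus asked to follow three objects: the quantile process, the empirical increments at $\theta$, and the estimator. We determine how far each pair of these demands is compatible. Our lower bounds apply to every coupling that meets their hypotheses, and already to exact Pareto tails. The asymptotic normality of $\widehat\gamma_1(k)$ is not in question.

The closest earlier results compare $\alpha_n$ with $u_n$ directly. Kiefer (1970) and Deheuvels and Mason (1990) found their uniform distance, and Csörgő and Shi (2005) their $L^p$ distances. Deheuvels (1997) showed that the window length $n^{-1/2}$ is critical when their increments at an interior point are compared. Our constructions start from the coupling of Komlós et al. (1975), for which Mason and van Zwet (1987) proved $[\mathcal A_\xi]$ with $\xi<1/2$. The idea of coupling Gaussian processes frequency by frequency comes from the stationary case, treated by Gray et al. (1975).

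Section 2 contains the statements and Section 3 their proofs. Six lemmas are proved in the Appendix.

## 2. Main results

By *bridges* we mean any sequence of standard Brownian bridges defined together with the sample, with arbitrary joint law. The probability space is enlarged whenever auxiliary randomness is needed. We begin with bridges that follow the quantile process. Put $g(t):=(p\log(1/t)-1)\mathbf 1(0<t<1)$.

**Theorem 2.1.** *Assume (1.1), $\sqrt k\,a_n\to0$ and $k/\sqrt n\to c\in[0,\infty]$. Let $B_n$ be bridges with $\|u_n-B_n\|=o_{\mathbb P}(\sqrt{k/n})$.*

*(i) If $c=\infty$, then $R_n(k)\to0$ in probability.*

*(ii) If $0<c<\infty$, then*
$$R_n(k)\overset d\to\frac{\gamma_1}{\sqrt p}\,\|g-g(\cdot-\zeta)\|_{L^2(\mathbb R)}\,\zeta',$$
*where $\zeta\sim\mathcal N(0,\theta(1-\theta)/(pc)^2)$ and $\zeta'\sim\mathcal N(0,1)$ are independent.*

*(iii) If $c=0$, then $R_n(k)\overset d\to\mathcal N(0,2(p^2+q^2)\gamma_1^2/p)$.*

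**Corollary 2.1.** *Assume (1.1), $\sqrt k\,a_n\to0$ and $k/\log^2n\to\infty$. For bridges satisfying (1.2), $R_n(k)=o_{\mathbb P}(1)$ if and only if $k/\sqrt n\to\infty$.*

**Remark 2.1.** In case (iii), the limiting variance is at least $\gamma_1^2/p$, which is that of the estimator itself. Subtracting the Gaussian term then gains nothing. Moreover, if $a(z)\asymp z^{\tau_1/\gamma_1}$ and $p|\tau_1|\le1/2$, the condition $\sqrt k\,a_n\to0$ forces $c=0$.

The next theorem concerns only the uniform sample. It gives the exact cost of $[\mathcal I_\xi]$. Put
$$\kappa_n:=n^{-1/4}(|\alpha_n(\theta)|\log n)^{1/2}.$$

**Theorem 2.2.** *Let $0<\theta<1$ and $0<\xi<1/4$. All bridges satisfying $[\mathcal I_\xi]$ obey*
$$\|u_n-B_n\|\ge\Big(\sqrt{\frac{2\xi}{1-2\xi}}-o_{\mathbb P}(1)\Big)\kappa_n.$$
*There are bridges satisfying $[\mathcal A_\xi]$ and $[\mathcal I_\xi]$ for which $\|u_n-B_n\|/\kappa_n\to\sqrt{2\xi/(1-2\xi)}$ in probability.*

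**Remark 2.2.** Property $[\mathcal I_\xi]$ becomes stronger as $\xi$ increases. By (1.2), the bridges of Csörgő et al. (1986) therefore violate it for every $\xi>0$ and every $\theta\in(0,1)$.

The two properties used by Brahimi et al. (2015a) can nevertheless be obtained by giving up (1.2).

**Theorem 2.3.** *There is one coupling of the uniform sample with bridges which satisfies $[\mathcal A_\xi]$ and $[\mathcal I_\xi]$ for every $0\le\xi<1/2$ and every $\theta\in(0,1)$. Under (1.1) and $\sqrt k\,a_n\to0$, it gives*
$$\max_{k\le j\le2k}|R_n(j)|=O_{\mathbb P}\big(k^{-1/4}\sqrt{\log k}+\sqrt k\,a_n\big).$$

At the order $k^{-1/4}$, the empirical increments and the estimator compete with each other. Put $T_j:=n\overline H(Z_{n-j:n})$ and, with all sums over $k<j\le2k$,
$$\mathcal E_n:=\frac1p\sum_j\big(\alpha_n^{[1]}(j)-B_n^{[1]}(j)\big)^2,\qquad \mathcal R_n:=\frac p{\gamma_1^2}\sum_jjR_n(j)^2,\qquad \mathcal L_n:=\sum_j|T_j-j|.$$
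Thus $\mathcal E_n$ measures the error in $[\mathcal I_\xi]$, $\mathcal R_n$ measures the remainder, and $\mathcal L_n$ does not involve the bridges. For $-1\le r\le1$, define
$$\chi(r):=\frac1\pi\int_0^{\pi/2}\Big(M_r(x)+\frac r{M_r(x)}\Big)dx,\qquad M_r(x):=\sqrt{\cos^2x+r^2\sin^2x}.$$
In particular $\chi(-1)=0$, $\chi(0)=1/\pi$ and $\chi(1)=1$.

**Theorem 2.4.** *Assume (1.1) and $k^{3/4}a_n\to0$. Then $k^{-3/2}\mathcal L_n\overset d\to\int_1^2|W(t)|dt$, where $W$ is a Wiener process. For each $r\in[-1,1]$, the following hold.*

*(i) For all bridges,*
$$(1-r)\frac{\mathcal E_n}{\mathcal L_n}+(1+r)\frac{\mathcal R_n}{\mathcal L_n}\ge(1-r)\chi(r)+(1+r)\chi(-r)-o_{\mathbb P}(1).$$

*(ii) There are bridges, satisfying $[\mathcal A_\xi]$ and $[\mathcal I_\xi]$ for all $\xi<1/4$, such that $\mathcal E_n/\mathcal L_n\to\chi(r)$ and $\mathcal R_n/\mathcal L_n\to\chi(-r)$ in probability.*

**Corollary 2.2.** *Under the conditions of Theorem 2.4, all bridges satisfy*
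$$\max(\mathcal E_n,\mathcal R_n)\ge(1/\pi-o_{\mathbb P}(1))\mathcal L_n,$$
*and the constant $1/\pi$ is attained. If $[\mathcal I_\xi]$ holds for some $\xi>1/4$, then $\mathcal R_n\ge(1-o_{\mathbb P}(1))\mathcal L_n$, so that $\max_{k<j\le2k}|R_n(j)|$ is not $o_{\mathbb P}(k^{-1/4})$.*

## 3. Proofs

Let $K_n$ be the bridges of Lemma 4.1. When other bridges $B_n$ are given, we adjoin $K_n$ to the same space. By Lévy's modulus of continuity and scaling, any bridges satisfy
$$B_n^{[i]}(t)-B_n^{[i]}(t')=O_{\mathbb P}\big(\sqrt{(1+|t-t'|)\log k}\big),\quad\text{uniformly in }t,t'\le5k.\tag{3.1}$$
Lemma 4.1, applied at $\theta$ and at $1$, gives
$$\sup_{t\le5k}|\alpha_n^{[i]}(t)-K_n^{[i]}(t)|=O_{\mathbb P}(\log^2k),\qquad\|\alpha_n-K_n\|=O_{\mathbb P}(n^{-1/2}\log^2n).\tag{3.2}$$
Since $|u_n(s)-\alpha_n(U_{\lceil ns\rceil:n})|\le n^{-1/2}$, we get, uniformly in $s$,
$$u_n(s)=K_n\big(s-n^{-1/2}u_n(s)\big)+O_{\mathbb P}(n^{-1/2}\log^2n)=K_n(s)+O_{\mathbb P}(n^{-1/4}\sqrt{\log n}).\tag{3.3}$$
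Finally, if $\sqrt k\,a_n\to0$, Lemma 4.2 shows that, uniformly in $k\le j\le2k$,
$$\frac p{\gamma_1}\sqrt jR_n(j)=B_n^{[1]}(j)-K_n^{[1]}(T_j)+p\int_0^j(K_n^*-B_n^*)(t)\frac{dt}t+O_{\mathbb P}(ka_n+\log^3k).\tag{3.4}$$
The last term does not depend on $B_n$.

### 3.1. Proof of Theorem 2.1 and Corollary 2.1

Let $n_1:=\#\{i:U_i\le\theta\}$ and $\Delta:=n_1-n\theta$. The points $U_1,\dots,U_n,\theta$ cut $[0,1]$ into $n+2$ gaps. Number them from right to left, so that gaps $1,\dots,n_1+1$ fill $[0,\theta]$.

Given $n_1$, the points on the two sides of $\theta$ form independent uniform samples. We may thus write the $i$th gap as $E_i(1+O_{\mathbb P}(n^{-1/2}))/n$. Here the $E_i$, $i\in\mathbb Z$, are independent standard exponential rv's, independent of $n_1$, and the normalizing factor takes one value on each side of $\theta$.

Let $S$ be the linearly interpolated two-sided walk with $S(0)=0$ and $S(i)-S(i-1)=1-E_i$. Donsker's theorem applies to any stretch of $O(k)$ indices determined by $n_1$. On such a stretch, the normalizing factors change $n$ times a sum of gaps by $O_{\mathbb P}(k/\sqrt n)=o_{\mathbb P}(\sqrt k)$. The following estimates are uniform in $0\le t\le k$.

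If $(\theta-pt/n,\theta]$ contains $m$ sample points, then $pt/n$ lies between the sums of the first $m$ and the first $m+1$ gaps. Hence $m-pt=S(m)+o_{\mathbb P}(\sqrt k)=O_{\mathbb P}(\sqrt k)$, and
$$\alpha_n^{[1]}(t)=S(pt)+o_{\mathbb P}(\sqrt k).$$
The interval between $U_{\lceil n\theta-pt\rceil:n}$ and $U_{\lceil n\theta\rceil:n}$ consists of the gaps numbered from $\Delta+O(1)$ to $\Delta+pt+O(1)$. Therefore
$$u_n^{[1]}(t)=S(\Delta+pt)-S(\Delta)+o_{\mathbb P}(\sqrt k).$$
At the endpoint $1$, the same argument involves no displacement, and gives $u_n^{[0]}(t)-\alpha_n^{[0]}(t)=o_{\mathbb P}(\sqrt k)$. By (3.2) and the hypothesis, we may replace $\alpha_n$ by $K_n$ and $u_n$ by $B_n$ in these three relations.

Put $Y_n(t):=(K_n^{[1]}-B_n^{[1]})(kt)/\sqrt{pk}$. Any bridges satisfy $\mathbf E\int_0^{\eta k}|B_n^{[i]}(t)|dt/t\le2\sqrt{\eta k}$. The range $t<\eta k$ in (3.4) is thus negligible as $\eta\downarrow0$, uniformly in $n$. It follows that
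$$R_n(k)=\frac{\gamma_1}{\sqrt p}\Big\{p\int_0^1Y_n(t)\frac{dt}t-Y_n(1)\Big\}+o_{\mathbb P}(1),$$
and that weak convergence of $Y_n$ in $C[0,1]$ passes to this functional.

Suppose $0<c<\infty$. Then $\Delta/(pk)\to\zeta$ in distribution, and $\Delta$ is independent of $S$. So $Y_n$ converges to $W(t)-\{W(\zeta+t)-W(\zeta)\}$, where $W$ is a two-sided Wiener process independent of $\zeta$. Since
$$p\int_0^1W(t)\frac{dt}t-W(1)=\int g\,dW,$$
assertion (ii) follows. If $c=\infty$, then $\Delta/k\to0$ in probability and the limit is zero. If $c=0$, then $|\Delta|/k\to\infty$ in probability, so the two stretches of $S$ are disjoint with probability tending to one. The limit of $Y_n$ is then $\sqrt2\,W$, and $\int g^2=p^2+q^2$ gives (iii).

For the corollary, (1.2) implies the hypothesis on $B_n$. If $k/\sqrt n$ does not tend to infinity, the argument applies along a subsequence on which $c<\infty$. The limit there is almost surely non-zero. $\square$

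### 3.2. Proof of Theorem 2.2

Put $b_0:=1/(2-4\xi)\in(1/2,1)$, so that $2b_0-1=2\xi/(1-2\xi)$.

For the lower bound, take $1/2<b<b_0$, $\ell:=n^{b-1}$ and $J:=[\theta-\ell,\theta-\ell/2]$. By $[\mathcal I_\xi]$ and (3.2), the oscillation of $B_n-K_n$ on $J$ is $O_{\mathbb P}(n^{b(1/2-\xi)-1/2})=o_{\mathbb P}(n^{-1/4})$. Lemma 4.3 then yields
$$2\|u_n-B_n\|\ge\sup_J(u_n-K_n)-\inf_J(u_n-K_n)-o_{\mathbb P}(n^{-1/4})=2\big(\sqrt{2b-1}+o_{\mathbb P}(1)\big)\kappa_n.$$
Now let $b\uparrow b_0$.

For the construction, define $\ell$ by $(n\ell)^{1/2-\xi}=n^{1/4}\log n$, so that $\ell=n^{b_0-1+o(1)}$. Divide $[0,1]$ into $O(\log n)$ blocks, one being $J:=[\theta-\ell,\theta]$ and the others having lengths of order $1/\log n$. Set $d_I:=0$ for $I=J$ and for the two end blocks. For every other block $I=[x,y]$, set $d_I:=-K_n(x)/\sqrt n$.

Let $K_I$ be the extension of $K_n|_I$ to $\mathbb R$ with periodic increments, and define
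$$B_n(s):=K_n(x)+K_I(s+d_I)-K_I(x+d_I),\qquad s\in I=[x,y].$$
Condition on the values of $K_n$ at the division points. The $d_I$ are then fixed, and the pieces of $K_n$ minus their chords are independent Brownian bridges. A cyclic shift of its increments preserves the law of a bridge. Hence $B_n$ is a Brownian bridge.

With probability tending to one, $\max_I|d_I|\le n^{-1/2}\log\log n$. Let $\Omega_n$ be the largest oscillation of $K_n$ within this distance of a division point. A union bound gives $\Omega_n=O_{\mathbb P}(n^{-1/4}\log\log n)$, and by construction $|B_n(s)-K_n(s+d_I)|\le3\Omega_n$ on $I$.

By (3.3), $n^{-1/2}u_n(s)+d_I=o_{\mathbb P}(n^{-1/2})$, uniformly over $s\in I\ne J$. Using (3.3) again, with Lévy's modulus, we obtain
$$\sup_{s\notin J}|u_n(s)-B_n(s)|=o_{\mathbb P}(n^{-1/4}\sqrt{\log n})=o_{\mathbb P}(\kappa_n).$$
On $J$ we have $B_n=K_n$, so Lemma 4.3 gives the stated limit.

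It remains to check the two weighted approximations. Property $[\mathcal I_\xi]$ for $s\le\ell$, and property $[\mathcal A_\xi]$ on the end blocks, follow from Lemma 4.1. On the remaining ranges, use $\sqrt n\|\alpha_n-B_n\|=O_{\mathbb P}(n^{1/4}\sqrt{\log n})$. This is of smaller order than both $(n\ell)^{1/2-\xi}$ and $(n/\log n)^{1/2-\xi}$. $\square$

### 3.3. Proof of Theorem 2.3

Take $B_n=K_n$. For $t\ge1$ and $\xi<1/2$, we have $\log^2(2+t)=O(t^{1/2-\xi})$. Lemma 4.1 at $0$, $1$ and $\theta$ therefore gives both weighted approximations. The bound on $R_n$ follows from (3.4), (3.1) and $T_j-j=O_{\mathbb P}(\sqrt k)$. $\square$

### 3.4. Proof of Theorem 2.4

*Step 1: reduction to constant shifts.* Put $\lambda:=(1-r)/2$, $\varepsilon:=k^{-1/2}$ and $\|f\|_\varepsilon^2:=\varepsilon^{-1}\int_1^2f^2$. Define
$$w(t):=\frac{K_n^{[1]}(kt)}{\sqrt{pk}},\qquad v(t):=\frac{B_n^{[1]}(kt)}{\sqrt{pk}},\qquad D(t):=-\frac{K_n^*(kt)}{\sqrt k},$$
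$$\rho(t):=\sqrt{\frac pk}\int_0^{kt}(K_n^*-B_n^*)(s)\frac{ds}s.$$
Each of $w$ and $v$ is a Wiener process plus a linear function with slope $O_{\mathbb P}(1)$. The process $D$ converges weakly to a Wiener process, and $\sup_{[1,2]}|\rho'|=O_{\mathbb P}(1)$. By Lemma 4.2,
$$T_{\lceil kt\rceil}/k=t+\varepsilon\widetilde D(t),\qquad\text{with }\sup_{[1,2]}|\widetilde D-D|=o_{\mathbb P}(1).$$
This proves the assertion on $\mathcal L_n$.

Divide $[1,2]$ into $m$ equal blocks. On each block, let $D_m$ be the value of $D$ at the left endpoint, rounded to the nearest point of $m^{-1}\mathbb Z\cap[-m,m]$. We write $o_m(1)$ for terms that tend to zero in probability when first $n\to\infty$ and then $m\to\infty$. Then $\sup|\widetilde D-D_m|=o_m(1)$.

For large $n$, the blocks shifted by $\varepsilon D_m$ cover each point at most twice. On the event $\sup|\widetilde D-D_m|\le\eta<1$, it follows that
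$$\|w(\cdot+\varepsilon\widetilde D)-w(\cdot+\varepsilon D_m)\|_\varepsilon^2\le\frac2\varepsilon\int_{1/2}^3\sup_{|x|\le\varepsilon\eta}|w(t+x)-w(t)|^2dt.$$
The right side has expectation at most $C\eta$, with $C$ absolute. In the norm $\|\cdot\|_\varepsilon$, the errors in (3.2) and (3.4), and the cost (3.1) of replacing sums by integrals, total $O_{\mathbb P}(k^{3/4}a_n+k^{-1/4}\log^3k)$. Hence
$$\begin{aligned}(k^{-3/2}\mathcal E_n)^{1/2}&=\|v-w\|_\varepsilon+o_m(1),\\(k^{-3/2}\mathcal R_n)^{1/2}&=\|v+\rho-w(\cdot+\varepsilon D_m)\|_\varepsilon+o_m(1),\\k^{-3/2}\mathcal L_n&=\textstyle\int_1^2|D_m|+o_m(1).\end{aligned}\tag{3.5}$$
These estimates use only the marginal law of $B_n$, so they are uniform in the choice of bridges.

*Step 2: lower bound.* For fixed $m$, there are finitely many blocks and finitely many possible values of $D_m$. Apply Lemma 4.5 to each such pair, absorbing $\rho$ and the linear terms into $\rho_1$ and $\rho_2$. Summing over the blocks gives
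$$\lambda\|v-w\|_\varepsilon^2+(1-\lambda)\|v+\rho-w(\cdot+\varepsilon D_m)\|_\varepsilon^2\ge C_r\int_1^2|D_m|-o_{\mathbb P}(1),$$
where $C_r:=\lambda\chi(r)+(1-\lambda)\chi(-r)$. Take square roots, use (3.5) and let $m\to\infty$. Since the limit of $k^{-3/2}\mathcal L_n$ is almost surely positive, (i) follows.

*Step 3: construction.* We change $K_n$ only on $[\theta-2pk/n,\theta-pk/n]$, which corresponds to $1\le t\le2$. Condition on $K_n$ outside this interval and at the block endpoints. Then $D_m$ is fixed, and the pieces of $w$ minus their chords are independent Brownian bridges.

Replace each piece by its image under Lemma 4.6, rescaled to the block, with shift $\varepsilon D_m$ and $\eta=1/m$. The conditional law is unchanged, so the resulting process $B_n$ is a Brownian bridge.

Here $\rho(t)=p\int_1^t(w-v)(s)ds/s$, which is $O_{\mathbb P}(\varepsilon)$ by Lemma 4.6 and integration by parts. The shift increments of $w$ differ from the periodic ones in that lemma by $O_{\mathbb P}(\varepsilon)$, except within $m\varepsilon$ of a block endpoint. There, both are $O_{\mathbb P}(\sqrt{\varepsilon\log k})$. These differences vanish in $\|\cdot\|_\varepsilon$. Thus, for fixed $m$,
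$$\|v-w\|_\varepsilon^2=x_{1/m}\int_1^2|D_m|+o_{\mathbb P}(1),$$
$$\|v+\rho-w(\cdot+\varepsilon D_m)\|_\varepsilon^2=y_{1/m}\int_1^2|D_m|+o_{\mathbb P}(1).$$
Also, $\sqrt n\|B_n-K_n\|\le k^{1/4}\log k$ with probability tending to one.

Let $m=m_n\to\infty$ so slowly that these three statements and (3.5) persist. Since $x_\eta\to\chi(r)$ and $y_\eta\to\chi(-r)$, we obtain the limits in (ii). The change to $K_n$ takes place at distance at least $pk/n$ from $\theta$, and away from $0$ and $1$. Hence $[\mathcal A_\xi]$ and $[\mathcal I_\xi]$ remain true for $\xi<1/4$. $\square$

### 3.5. Proof of Corollary 2.2

The first assertion is the case $r=0$. If $[\mathcal I_\xi]$ holds with $\xi>1/4$, then $\mathcal E_n=O_{\mathbb P}(k^{2-2\xi})=o_{\mathbb P}(\mathcal L_n)$. By Lemma 4.4, $\chi\ge0$, so (i) gives $\mathcal R_n/\mathcal L_n\ge\chi(-r)-o_{\mathbb P}(1)$ for each $r>-1$. Let $r\downarrow-1$. Finally, $\mathcal R_n\le2p\gamma_1^{-2}k^2\max_jR_n(j)^2$. $\square$

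**Concluding notes**

Censoring moves part of the extremes to an interior point of the uniform scale. There, ranks and positions differ by an amount of order $\sqrt n$, which explains the threshold in Corollary 2.1. Arguments that use only $[\mathcal A_\xi]$ and $[\mathcal I_\xi]$ can draw these properties from Theorem 2.3, but they cannot use (1.2) as well. Corollary 2.1 does not cover $k=O(\log^2n)$. Theorem 2.4 concerns averages over ranks, and gives no lower bound at one prescribed rank.

## 4. Appendix

The first lemma is a local estimate for the dyadic construction of Komlós et al. (1975).

**Lemma 4.1.** *There are bridges $K_n$ and an absolute constant $C$ such that $\Gamma:=\sqrt n(\alpha_n-K_n)$ satisfies, for all $n$, $x\in[0,1]$ and $z\ge2$,*
$$\mathbb P\Big(\sup_{0\le y\le1}\frac{|\Gamma(y)-\Gamma(x)|}{\log^2(2+n|y-x|)}>Cz\Big)\le C2^{-z}.$$

*Proof.* Attach independent standard normal rv's $Y_I$ to the dyadic intervals $I\subset[0,1]$. Let $\Lambda_I$ be the tent function on $I$ with height $1/2$. Then $K_n:=\sum_I|I|^{1/2}Y_I\Lambda_I$ is a Brownian bridge.

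Give $[0,1]$ the count $n$. Given the count $N_I$, obtain the count $N_I'$ of the left half of $I$ from $Y_I$ by the binomial$(N_I,1/2)$ quantile transform. These counts are those of a uniform sample. Tusnády's inequality (Bretagnolle and Massart, 1989) states that
$$|N_I'-N_I/2-\sqrt{N_I}\,Y_I/2|\le1+Y_I^2/8.$$
Hence $e_I:=2N_I'-N_I-\sqrt{n|I|}\,Y_I$ satisfies
$$|e_I|\le2+Y_I^2+\big(\sqrt{N_I}-\sqrt{n|I|}\big)^2.$$
Chernoff's bound gives $\mathbb P(|\sqrt{N_I}-\sqrt{n|I|}|>z)\le2e^{-z^2}$. Thus $\|e_I\|_\psi\le C$, where $\|\cdot\|_\psi$ is the Orlicz norm for $\psi(z)=e^z-1$.

Choose $L$ with $n\le2^L<2n$. On the grid of mesh $2^{-L}$, we have $\Gamma=\sum_{|I|>2^{-L}}e_I\Lambda_I$. For grid points $x,y$, at most two intervals of length $2^{-l}$ contribute to $\Gamma(y)-\Gamma(x)$, each with a coefficient of modulus at most $\min(1,2^l|y-x|)$. Therefore
$$\|\Gamma(y)-\Gamma(x)\|_\psi\le C\log(2+n|y-x|).$$
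On a grid cell $I$, the oscillation of $\Gamma$ is at most $N_I+1$ plus that of $\sqrt nK_n$, so it has bounded Orlicz norm.

Now fix any $x$. For $i\in\mathbb Z$, let $\Gamma_i$ be the supremum of $|\Gamma(y)-\Gamma(x)|$ over the $i$th cell counted from that of $x$. Then $\|\Gamma_i\|_\psi\le C\log(2+|i|)$, and
$$\mathbb P\big(\Gamma_i>Cz\log^2(2+|i|)\big)\le2(2+|i|)^{-z}.$$
Summing over $i$ completes the proof. $\square$

**Lemma 4.2.** *Assume (1.1) and $\sqrt k\,a_n\to0$. Uniformly in $k\le j\le2k$, we have $T_j=j-K_n^*(j)+o_{\mathbb P}(\sqrt k)$ and*
$$\frac p{\gamma_1}j(\widehat\gamma_1(j)-\gamma_1)=p\int_0^jK_n^*(t)\frac{dt}t-K_n^{[1]}(T_j)+O_{\mathbb P}(ka_n+\log^3k).$$

*Proof.* In $\overline H^{(1)}(z)=\int_z^\infty\overline G\,dF$, insert the expansion of $\overline G$, integrate by parts, and insert that of $\overline F$. This gives
$$\overline H^{(1)}(z)=pc_1c_2z^{-1/\gamma}\{1+O(a(z))\}.$$
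The same holds for $\overline H^{(0)}$ with $q$ in place of $p$.

Let $z(t):=(nc_1c_2/t)^\gamma$, $N^{(i)}(t):=\#\{l:Z_l>z(t),\delta_l=i\}$ and $N:=N^{(0)}+N^{(1)}$. For $t\le4k$, we have $a(z(t))=O(a_n)$. By the definition of the $U_l$, almost surely $N^{(1)}(t)=pt'+\alpha_n^{[1]}(t')$, where
$$t':=n\overline H^{(1)}(z(t))/p=t(1+O(a_n)).$$
The same argument applies to $N^{(0)}$. By (3.1) and (3.2), uniformly in $t\le4k$,
$$\begin{aligned}N^{(1)}(t)&=pt+K_n^{[1]}(t)+O_{\mathbb P}(ta_n+\log^2k),\\N(t)&=t+K_n^*(t)+O_{\mathbb P}(ta_n+\log^2k).\end{aligned}\tag{4.1}$$

Define $t_j$ by $z(t_j)=Z_{n-j:n}$, so that $N(t_j)=j$. By (4.1), all the $t_j$ lie in $[k/2,3k]$ with probability tending to one, and $t_j=j-K_n^*(j)+o_{\mathbb P}(\sqrt k)$. Since $T_j=t_j+O_{\mathbb P}(ka_n)$, the first assertion follows.

Next, the definition of the estimator gives
$$\frac{N^{(1)}(t_j)}{\gamma_1}(\widehat\gamma_1(j)-\gamma_1)=p\int_0^{t_j}N(t)\frac{dt}t-N^{(1)}(t_j).$$
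The integrals of $N(t)/t$ and $|K_n^*(t)|/t$ over $(0,1)$ have bounded expectations. On $[1,t_j]$ we use (4.1), and the terms $pt_j$ cancel. Also $\int_j^{t_j}K_n^*(t)dt/t=O_{\mathbb P}(1)$, and (3.1) lets us replace $K_n^{[1]}(t_j)$ by $K_n^{[1]}(T_j)$. The right side thus has the stated form, and is $O_{\mathbb P}(\sqrt k)$. Replacing $N^{(1)}(t_j)=pj(1+O_{\mathbb P}(k^{-1/2}))$ by $pj$ on the left costs $O_{\mathbb P}(1)$. $\square$

**Lemma 4.3.** *Let $\ell=n^{b-1+o(1)}$ with $1/2<b<1$, and let $J\subset[\theta-\ell,\theta]$ be a non-random interval of length at least $\ell/2$. For either sign, $\sup_J\{\pm(u_n-K_n)\}/\kappa_n\to\sqrt{2b-1}$ in probability.*

*Proof.* Put $d:=-K_n(\theta)/\sqrt n$. By (3.3) and Lévy's modulus, $\sup_J|u_n-K_n(\theta)|=O_{\mathbb P}(n^{-\beta})$ for some $\beta>0$. Using both again,
$$u_n(s)-K_n(s)=K_n(s+d)-K_n(s)+o_{\mathbb P}(n^{-1/4}),\quad\text{uniformly on }J.$$
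We may write $K_n$ as a Wiener process $W$, independent of $K_n(\theta)$, plus a continuous function that is linear on $[0,\theta]$ and $[\theta,1]$ with slopes $O_{\mathbb P}(1)$. The latter contributes $O_{\mathbb P}(n^{-1/2})$.

Conditionally on $d$,
$$\sup_{s\in J}\pm\{W(s+d)-W(s)\}=(1+o_{\mathbb P}(1))\sqrt{2|d|\log(\ell/|d|)}.$$
The upper bound is Lévy's theorem after scaling, and the lower bound comes from disjoint increments. To conclude, note that $2\log(\ell/|d|)=(2b-1+o_{\mathbb P}(1))\log n$ and that $K_n(\theta)/\alpha_n(\theta)\to1$ in probability. $\square$

For the remaining lemmas, fix $r\in[-1,1]$ and $\lambda=(1-r)/2$. Write
$$\lambda+(1-\lambda)e^{i\omega}=\mu(\omega)\varphi(\omega),$$
with $\mu\ge0$, $|\varphi|=1$, and $\varphi=1$ where $\mu=0$. Put $\mathcal Q(f):=\pi^{-1}\int_0^\infty f(\omega)\omega^{-2}d\omega$.

**Lemma 4.4.** *We have $\mathcal Q(|\varphi-1|^2)=\chi(r)$, $\mathcal Q(|\varphi-e^{i\omega}|^2)=\chi(-r)$ and $\mathcal Q(2-2\mu)=C_r$.*

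*Proof.* If $f\ge0$ is even and $2\pi$-periodic, the identity $\sum_{j\in\mathbb Z}(x+j\pi)^{-2}=\sin^{-2}x$ gives
$$\mathcal Q(f)=\frac1{2\pi}\int_0^{\pi/2}\frac{f(2x)}{\sin^2x}dx.$$
Now $\varphi(2x)=e^{ix}(\cos x+ir\sin x)/M_r(x)$, and differentiation shows that
$$\frac{|\varphi(2x)-1|^2}{2\sin^2x}=M_r(x)+\frac r{M_r(x)}+\frac d{dx}\{(M_r(x)-1)\cot x\}.$$
The expression in braces vanishes at both ends, which proves the first formula. The second is the first with $-r$ in place of $r$. The third follows from $\lambda|\varphi-1|^2+(1-\lambda)|\varphi-e^{i\omega}|^2=2-2\mu$. $\square$

**Lemma 4.5.** *Fix a compact interval $I$ and $d\in\mathbb R$. For each $\varepsilon$, let $w$ and $v$ be Wiener processes on a neighbourhood of $I$, with any joint law. Let $\rho_1,\rho_2$ be random $C^1$ functions with $\sup_I|\rho_i'|=O_{\mathbb P}(1)$. Then, as $\varepsilon\to0$,*
$$\frac1\varepsilon\int_I\Big\{\lambda(v-w+\rho_1)^2+(1-\lambda)\big(v-w(\cdot+\varepsilon d)+\rho_2\big)^2\Big\}\ge C_r|d||I|-o_{\mathbb P}(1).$$

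*Proof.* By scaling, take $I=[0,1]$. Let $f_j(t):=\sqrt2\sin(\pi jt)\mathbf 1_I(t)$, and set
$$X_j:=\int f_j\,dw,\qquad X_j':=\int f_j(t-\varepsilon d)\,dw(t),\qquad Y_j:=\int f_j\,dv.$$
By integration by parts, these are $-\pi j$ times the coefficients of $w$, $w(\cdot+\varepsilon d)$ and $v$ in the orthonormal system $\sqrt2\cos(\pi jt)$.

Fix $0<\eta<1$ and put $\omega_j:=\pi j\varepsilon$. All sums below run over $\eta\le\omega_j\le1/\eta$. On these frequencies, $\rho_i$ contributes
$$\sum\varepsilon\omega_j^{-2}\Big(\int f_j\rho_i'\Big)^2=O_{\mathbb P}(\varepsilon).$$
Let $V_j:=\lambda X_j+(1-\lambda)X_j'$. By Bessel's inequality, the left side in the lemma is at least
$$\sum\frac\varepsilon{\omega_j^2}\big\{Y_j^2+\lambda X_j^2+(1-\lambda)X_j'^2-2Y_jV_j\big\}-o_{\mathbb P}(1).$$
We bound the cross term by $2Y_jV_j\le m_jY_j^2+V_j^2/m_j$, with $m_j:=\mu(\omega_jd)+\eta^2$. The joint law of $v$ and $w$ now plays no role.

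Each of $(X_j)$, $(X_j')$, $(Y_j)$ and $(V_j)$ is a centred Gaussian vector whose covariance matrix has norm at most one. Each resulting sum of squares has $O(1/\varepsilon)$ weights of size $O(\varepsilon)$, hence variance $O(\varepsilon)$. Moreover,
$$\mathbf EX_jX_j'=\int f_j(t)f_j(t-\varepsilon d)dt=\cos(\omega_jd)+O(\varepsilon),$$
so that $\mathbf EV_j^2=\mu(\omega_jd)^2+O(\varepsilon)$. Replacing the sums by their expectations, and Riemann sums by integrals, gives the lower bound
$$\frac1\pi\int_\eta^{1/\eta}\frac{2-2\mu(\omega d)-\eta^2}{\omega^2}d\omega-o_{\mathbb P}(1).$$
By Lemma 4.4, the first term tends to $C_r|d|$ as $\eta\downarrow0$. $\square$

Let $\varphi_\eta:=\varphi$ for $\eta\le|\omega|\le1/\eta$, and $\varphi_\eta:=1$ elsewhere. Put $x_\eta:=\mathcal Q(|\varphi_\eta-1|^2)$ and $y_\eta:=\mathcal Q(|\varphi_\eta-e^{i\omega}|^2)$. Both arguments of $\mathcal Q$ are at most $C\min(\omega^2,1)$. By dominated convergence, $x_\eta\to\chi(r)$ and $y_\eta\to\chi(-r)$ as $\eta\downarrow0$.

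**Lemma 4.6.** *Fix $d\in\mathbb R$ and $0<\eta<1$. Let $b$ be a Brownian bridge on $[0,1]$, extended periodically. For each $\varepsilon$, there is a Brownian bridge $\widetilde b$, a measurable function of $b$, such that, in probability as $\varepsilon\to0$,*
$$\frac1\varepsilon\int_0^1(\widetilde b-b)^2\to|d|x_\eta,\qquad\frac1\varepsilon\int_0^1\big(\widetilde b-b(\cdot+\varepsilon d)\big)^2\to|d|y_\eta.$$
*Moreover, $\|\widetilde b-b\|=O_{\mathbb P}(\sqrt{\varepsilon\log(1/\varepsilon)})$ and $\sup_{0\le t\le1}|\int_0^t(\widetilde b-b)|=O_{\mathbb P}(\varepsilon)$.*

*Proof.* If $d=0$, take $\widetilde b=b$. Otherwise let $\beta_j:=\int_0^1e^{-2\pi ijt}db(t)$, $j\ge1$. These are independent standard complex normal rv's, and
$$b(t)=s_\beta(t)-s_\beta(0),\qquad s_\beta(t):=\sum_{j\ge1}\frac{\operatorname{Im}(\beta_je^{2\pi ijt})}{\pi j}.$$
Put $\omega_j:=2\pi j\varepsilon d$ and $\mathcal J:=\{j:\eta\le|\omega_j|\le1/\eta\}$. We alter only the coordinates in $\mathcal J$, viewed as a vector in the real Euclidean space $\mathbb C^{\mathcal J}$. Let $P$ multiply the $j$th coordinate by $\varphi(\omega_j)$. This map is orthogonal.

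The map $P$ changes the constant $s_\beta(0)$, and we correct this by one reflection. The coordinates in $\mathcal J$ contribute $\langle\beta,\mathbf e\rangle$ to $s_\beta(0)$, for a non-random vector $\mathbf e$. Let $P'$ be the reflection in a hyperplane that exchanges $\mathbf e$ and $P\mathbf e$, or the identity if these coincide. Put $\widetilde\beta:=P'P\beta$. Then $\widetilde\beta$ has the law of $\beta$, and
$$\langle\widetilde\beta,\mathbf e\rangle=\langle P\beta,P\mathbf e\rangle=\langle\beta,\mathbf e\rangle.$$
Hence $\widetilde b:=s_{\widetilde\beta}-s_{\widetilde\beta}(0)=b+s_{\widetilde\beta-\beta}$ is a Brownian bridge.

The vector $\widetilde\beta-P\beta$ is minus twice the projection of $P\beta$ on a fixed line, so its norm is $O_{\mathbb P}(1)$. Since $j\asymp1/\varepsilon$ on $\mathcal J$, we get $\int_0^1s_{\widetilde\beta-P\beta}^2=O_{\mathbb P}(\varepsilon^2)$, which is negligible. By Parseval's identity, the two normalized integrals in the lemma equal, up to $o_{\mathbb P}(1)$,
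$$\sum_{j\ge1}\frac{|\varphi_\eta(\omega_j)-1|^2|\beta_j|^2}{2\pi^2j^2\varepsilon}\qquad\text{and}\qquad\sum_{j\ge1}\frac{|\varphi_\eta(\omega_j)-e^{i\omega_j}|^2|\beta_j|^2}{2\pi^2j^2\varepsilon}.$$
Their expectations are Riemann sums converging to $|d|x_\eta$ and $|d|y_\eta$, and their variances are $O(\varepsilon)$.

At each point, $\widetilde b-b$ is centred Gaussian with variance $O(\sum_{\mathcal J}j^{-2})=O(\varepsilon)$. A union bound on a grid of mesh $\varepsilon$, together with Lévy's modulus for $b$ and $\widetilde b$, gives the bound on the supremum. Finally, the primitive of $\widetilde b-b$ is bounded by $\sum_{\mathcal J}|\widetilde\beta_j-\beta_j|/j^2$. By the Cauchy–Schwarz inequality, this is $O_{\mathbb P}(\varepsilon^{-1/2})\,O(\varepsilon^{3/2})=O_{\mathbb P}(\varepsilon)$. $\square$
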